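# Frequent Subgraph Mining with Inexact Matches: When the Sample Size Is Independent of the Graph Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling speeds up frequent subgraph mining, but with exact matching and patterns of unrestricted size the sample must grow with the graphs. We ask when inexact matching removes this growth. A pattern matches a graph with tolerance α if it occurs there after at most an α fraction of its nodes is deleted. A miner must report every pattern that is frequent at tolerance α, and may report only patterns that are frequent, up to an error ε, at tolerance α+η.

For hereditary classes closed under disjoint unions and the addition of bridges, we prove that size-independent samples exist for all η, ε > 0 exactly when the class is fragmentable. We then classify the minor-closed classes. With L ≥ 15 labels, fixed 0 < α < 1 and small η and ε, the sample complexity is $L^{\Theta(1/\eta)}/\varepsilon^2$ for classes of bounded treewidth that contain all paths. It is $L^{\Theta(1/\eta^2)}/\varepsilon^2$ for proper classes of unbounded treewidth. The same rates hold at α = 0 for outerplanar and planar graphs, respectively. On n-node graphs of maximum degree three, a small constant η saves at most a polylogarithmic factor over $n/\varepsilon^2$. These lower bounds come from embedding PCPs of proximity into labelled paths, grids and expanders. We also give a polynomial-time approximation scheme for the mining task on every proper minor-closed class with a fixed label set.

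## 1 Introduction

Molecules, proteins and discussion threads are commonly stored as labelled graphs. A basic way to explore a collection of them is to find the connected subgraphs that occur in many of its members. This is expensive, so one would like to mine a random sample instead and know how large the sample has to be.

Pellizzoni [Pel22] bounded this size using the VC dimension and Rademacher averages (see also [PV23]). For graphs with at most n nodes, $O(n/\varepsilon^2)$ samples give all frequencies of induced patterns within ε, and fewer suffice if the pattern size is capped. The bounds deteriorate as the graphs grow. On the protein dataset of [Pel22], with ε = 0.01, they ask for 474,979 samples from a collection of 541,374 graphs.

Under exact matching, some dependence on n is unavoidable. But exact matching is a fragile requirement for a large pattern, since one wrong node destroys an occurrence. Sampling algorithms already allow a small slack in the frequency threshold, and it is natural to allow a small slack in the quality of a match too. This leads to the question we study: *with such a slack, which graph datasets can be mined from a sample whose size does not depend on the size of the graphs, and how large must that sample be?*

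### 1.1 Related work

#### 1.1.1 Sampling and Margin Bounds

Riondato and Upfal [RU14] used the VC dimension to derive sample sizes for frequent itemsets. Riondato and Vandin [RV14] treated data drawn from an unknown distribution, and [Pel22] carried both approaches over to graphs.

A slack in the quality of a match is a margin in the sense of learning theory, where it leads to the fat-shattering dimension [KS94, ABCH97]. For itemsets a margin is very effective. The fraction of an itemset present in a transaction is a convex combination of item indicators, so the bounds of [SFBL98] give sample sizes logarithmic in the number of items.

#### 1.1.2 Inexact Subgraph Mining

Several miners tolerate mismatches, including gApprox [CYZH07] and REAFUM [LW15]. We measure mismatch by node deletions, a one-sided form of the common-subgraph distance of Bunke and Shearer [BS98]. We know of no earlier size-independent sample bounds, or corresponding lower bounds, for inexact mining of patterns of unrestricted size. Recent work relating VC dimension to edit distance [DGNN26] concerns the time needed to compare two given graphs.

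#### 1.1.3 Fragmentable Graphs and Property Testing

Cutting a graph into small pieces goes back to Lipton and Tarjan [LT80]. Classes that allow it are called fragmentable [EM94], or hyperfinite when degrees are bounded. Newman and Sohler [NS13] summarize a hyperfinite graph by the counts of its pieces, and our upper bound uses this idea.

The closest quantitative work is that of Basu, Kumar and Seshadhri [BKS22]. They show that the hardest properties of a single bounded-degree planar graph take $\exp(\Theta(1/\eta^2))$ queries to test at proximity η. They also prove an $\exp(\Omega(1/\eta))$ bound for forests. Like them, we use a large family of mutually distant grids. Such a family is not enough for our problem: if its members are simply used as items, the margin bound above gives samples logarithmic in its size.

We therefore make the pieces compete for overlapping positions, as in hardness proofs for interval scheduling [Spi99], and let the competition verify a proof. Combining a code with a PCP of proximity to certify one message bit is an idea from [BGH+06].

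### 1.2 Contributions

Below, α is the tolerance, η and ε are the slacks in tolerance and frequency, and L is the number of labels.

- **A characterization (Theorem 4).** Consider a hereditary class closed under disjoint unions and the addition of bridges. It admits size-independent samples for all positive slacks if and only if it is fragmentable. For sufficiency, only the patterns need to come from a fragmentable hereditary class. The transactions may be arbitrary graphs.

- **The rates for minor-closed classes (Theorem 5).** For L ≥ 15, fixed 0 < α < 1 and small η and ε, the sample complexity is as follows.

  | Minor-closed class | Sample complexity |
  |---|---|
  | excludes some path | at most $2^{o(1/\eta)}/\varepsilon^2$ for fixed L |
  | contains all paths, excludes some planar graph | $L^{\Theta(1/\eta)}/\varepsilon^2$ |
  | contains all planar graphs, excludes some graph | $L^{\Theta(1/\eta^2)}/\varepsilon^2$ |
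  | all graphs | unbounded |

  The table also holds for α = 0, provided that in the second row the class contains all outerplanar graphs.

- **A nearly linear lower bound (Theorem 3).** With 15 labels, graphs of maximum degree three need $n/(\varepsilon^2\,\mathrm{polylog}\,n)$ samples for a small constant η. So the linear dependence on n in [Pel22] survives, up to logarithms, even when false positives are judged by inexact matches.

- **An approximation scheme (Theorem 6).** On a proper minor-closed class, with η and L fixed, a solution for patterns of all sizes can be computed in polynomial time. It is represented by a table with a constant number of entries.

### 1.3 Roadmap

Section 2 defines the problem and reduces lower bounds to shattering. Section 3 proves the upper bounds, and Section 4 constructs the shattered sets. Section 5 derives the characterization, the classification and the algorithm.

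## 2 Preliminaries

### 2.1 Inexact Frequent Subgraph Mining

Graphs are finite and simple. Their nodes carry labels from a set of L symbols, and their edges carry labels from a set of at most L symbols. We write |G| for the number of nodes. Membership in a class $\mathcal C$ depends only on the underlying unlabelled graph. A class is *hereditary* if it is closed under induced subgraphs.

As in [Pel22], $P\subseteq G$ means that P is isomorphic, with its labels, to an induced subgraph of G. All our results also hold when $\subseteq$ denotes ordinary subgraph containment, and the proofs cover both readings. Define
$$\operatorname{del}(P,G)=\min\{|Z| : Z\subseteq V(P),\ P-Z\subseteq G\},\qquad \rho(P,G)=\frac{\operatorname{del}(P,G)}{|P|}.$$
The graph P−Z need not be connected. If R is an induced subgraph of P, then
$$\operatorname{del}(R,G)\le \operatorname{del}(P,G)\le \operatorname{del}(R,G)+|P|-|R|. \tag{1}$$

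The *patterns* are the connected labelled members of $\mathcal C$. *Transactions* are graphs drawn independently from a distribution π. Sampling a dataset with replacement is the case where π is uniform on the dataset. Put
$$f^\alpha_\pi(P)=\Pr_{G\sim\pi}[\rho(P,G)\le\alpha],\qquad FG^\alpha(\pi,\theta)=\{P: f^\alpha_\pi(P)\ge\theta\}.$$

**Definition 1.** *An (η,ε)-close solution at tolerance α and threshold θ is a set $\mathcal F$ of patterns with*
$$FG^{\alpha}(\pi,\theta)\subseteq \mathcal F\subseteq FG^{\alpha+\eta}(\pi,\theta-\varepsilon).$$

For α = η = 0 this is the ε-close solution of [Pel22]. For α = 0 and η > 0, every exactly frequent pattern must still be reported. Only the condition on false positives is relaxed.

**Definition 2.** *The sample complexity $m_{\mathcal C}(\alpha,\eta,\varepsilon;n)$ is the least m with the following property. For every θ, some algorithm returns an (η,ε)-close solution from m transactions with probability at least 2/3, for every π on labelled members of $\mathcal C$ with at most n nodes. We write $m_{\mathcal C}(\alpha,\eta,\varepsilon)$ when the number of nodes is unrestricted.*

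The algorithm may be randomized, and its running time is not limited.

### 2.2 Shattering with a Margin

**Definition 3.** *Transactions $G_1,\dots,G_d$ are (α,η)-shattered if for every $B\subseteq[d]$ there is a pattern $P_B$ with $\rho(P_B,G_i)\le\alpha$ for $i\in B$ and $\rho(P_B,G_i)>\alpha+\eta$ for $i\notin B$.*

The next lemma adapts the usual argument from learning theory to an algorithm that returns a set of patterns without their frequencies.

**Lemma 1.** *Suppose that d ≥ 24 labelled members of $\mathcal C$ with at most n nodes are (α,η)-shattered, and that ε ≤ 1/20. Then $m_{\mathcal C}(\alpha,\eta,\varepsilon;n)\ge d/(2000\varepsilon^2)$.*

*Proof.* Assume first that 4 divides d. Let D = d/2, κ = 10ε and θ = 1/2. Index the transactions by $(j,s)\in[D]\times\{\pm1\}$. For $z\in\{\pm1\}^D$, let $\pi_z$ give mass $(1+\kappa s z_j)/d$ to (j,s). For $y\in\{\pm1\}^D$, let $P_y$ be the pattern associated with $\{(j,y_j):j\in[D]\}$. At both tolerances α and α+η, its frequency under $\pi_z$ is $1/2+\kappa\langle y,z\rangle/d$.

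Suppose z and z′ differ in h ≥ D/8 coordinates. Choose y to agree with z on exactly max(h, D/2) coordinates, including those h. Then $\langle y,z\rangle\ge0$ and $\langle y,z'\rangle=-\min(D,2h)\le -D/4$. So $P_y$ must be reported under $\pi_z$. Under $\pi_{z'}$ its frequency is at most 1/2 − κ/8 < 1/2 − ε, so it must not be reported. A correct output therefore determines z within Hamming distance D/8.

Take z uniformly at random. By Hoeffding's inequality, a ball of radius D/8 has probability at most $e^{-9D/32}$. The Kullback–Leibler divergence of $\pi_z$ from the uniform distribution is at most $\kappa^2$, so m transactions carry at most $m\kappa^2$ nats about z. Fano's inequality for approximate recovery [DW13] gives
$$\frac23\le\frac{m\kappa^2+\ln2}{9D/32}.$$
Hence $m\kappa^2\ge 3d/32-\ln 2\ge d/16$, that is, $m\ge d/(1600\varepsilon^2)$. For general d, discard at most three transactions. □

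The lemma shows why a positive η is needed. Take $2^d$ non-isomorphic trees $P_B$ of equal size, and let $G_i$ be the disjoint union of those with $i\in B$. These forests are (0,0)-shattered, and d is arbitrary.

### 2.3 Fragmentable Classes

**Definition 4.** *A graph H is (ξ,r)-fragmentable if deleting at most ξ|H| nodes leaves components with at most r nodes each. A class is fragmentable if for every ξ > 0 there is an r such that all its members are (ξ,r)-fragmentable.*

For γ ≥ 1, a class has *γ-separators* if every k-node member has a set of $O(k^{1-1/\gamma})$ nodes whose deletion leaves components with at most 2k/3 nodes. We use three known facts.

- A minor-closed class that excludes a planar graph has bounded treewidth [RS86], and hence has 1-separators.
- Every proper minor-closed class has 2-separators, computable in polynomial time [AST90].
- In a hereditary class with γ-separators, the k-node members have O(k) edges [LRT79] and form $2^{O(k)}$ unlabelled isomorphism types [BBK03].

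## 3 Profiles of Subgraphs

We replace each pattern by a union of small pieces. The union is specified by the size of the pattern and by a *profile*, which records the proportions of the pieces. There are boundedly many profiles, and for a fixed profile the supports are nearly nested as the size grows.

Fix α ≥ 0 and 0 < η ≤ 1, and let ξ = η/4. Let $\mathcal C$ be a hereditary class whose members are all (ξ,r)-fragmentable. Let $H_1,\dots,H_T$ be its connected labelled members with at most r nodes, up to isomorphism. In this section, transactions are arbitrary labelled graphs.

**Definition 5.** *A profile is a vector q of T nonnegative integers with $(1-2\xi)T/\xi\le\sum_jq_j\le T/\xi$. For k ≥ 1, the graph R(q,k) is the disjoint union, over j, of*
$$x_j(q,k)=\left\lceil \frac{\xi q_jk}{T|H_j|}\right\rceil$$
*copies of $H_j$.*

There are at most $\binom{\lfloor T/\xi\rfloor+T}{T}\le(6/\xi)^T$ profiles, and $|R(q,k)|\ge(1-2\xi)k$ always holds.

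**Lemma 2.** *Every pattern P with k nodes has a profile q such that R(q,k) is an induced subgraph of P.*

*Proof.* Fragment P, and let $n_j$ be the number of remaining components isomorphic to $H_j$. Set $q_j=\lfloor Tn_j|H_j|/(\xi k)\rfloor$. Since $(1-\xi)k\le\sum_j n_j|H_j|\le k$, the vector q is a profile. Since $n_j$ is an integer, $x_j(q,k)\le n_j$. □

Fix one such profile for each pattern, and let $k_0=\lceil Tr/\xi\rceil$.

**Lemma 3.** *For every profile q, every graph G and all $k'\ge k\ge k_0$,*
$$\frac{\operatorname{del}(R(q,k),G)}{k}\le\frac{\operatorname{del}(R(q,k'),G)}{k'}+\xi.$$

*Proof.* Write $x_j=x_j(q,k)$ and $x'_j=x_j(q,k')$. Then $x_j\le x'_j$ and $x_j\le(k/k')x'_j+1$.

Take an optimal deletion set for R(q,k′), and let $z_j$ be the number of its nodes in copies of $H_j$. For each j with $q_j>0$, keep the $x_j$ copies with the fewest deletions. They contain at most
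$$z_jx_j/x'_j\le (k/k')z_j+r$$
deleted nodes. The kept copies form R(q,k), and what remains of them embeds in G. Sum over j and use Tr ≤ ξk. □

### 3.1 Bounding the Maximum Deviation

Let $\widetilde{\operatorname{del}}$ be any fixed function satisfying
$$\operatorname{del}(R,G)\le\widetilde{\operatorname{del}}(R,G)\le\operatorname{del}(R,G)+\xi|R|. \tag{2}$$
One may take del itself. The extra freedom is used in Section 5.3.

Call G *good for (q,k)* if $\widetilde{\operatorname{del}}(R(q,k),G)\le(\alpha+\xi)k$. For $k<k_0$, let S(q,k) be the set of graphs that are good for (q,k). For $k\ge k_0$, let it be the set of graphs that are good for (q,k′) for some k′ ≥ k.

**Lemma 4.** *If P has k nodes and profile q, then*
$$\rho(P,G)\le\alpha\ \Longrightarrow\ G\in S(q,k)\ \Longrightarrow\ \rho(P,G)\le\alpha+\eta.$$

*Proof.* If ρ(P,G) ≤ α, then (1), (2) and |R(q,k)| ≤ k show that G is good for (q,k). If $G\in S(q,k)$, then (2) and Lemma 3 give $\operatorname{del}(R(q,k),G)\le(\alpha+2\xi)k$. By (1), $\operatorname{del}(P,G)\le(\alpha+4\xi)k$. □

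For a pattern P with k nodes and profile q, let $\hat f(P)$ be the fraction of the sample that lies in S(q,k).

**Theorem 1.** *Let π be any distribution on labelled graphs, and take a sample of size*
$$m\ge\frac{2}{\varepsilon^2}\left(T\ln\frac6\xi+\ln\frac{2k_0}{\delta}\right).$$
*With probability at least 1−δ, every pattern P satisfies*
$$f^\alpha_\pi(P)-\varepsilon/2\le\hat f(P)\le f^{\alpha+\eta}_\pi(P)+\varepsilon/2.$$
*On this event, $\{P:\hat f(P)\ge\theta-\varepsilon/2\}$ is an (η,ε)-close solution for every θ.*

*Proof.* For fixed q, the sets S(q,k) with $k\ge k_0$ form a chain under inclusion. Regard each of the other $k_0-1$ sets as a chain by itself. In total there are at most $k_0(6/\xi)^T$ chains.

By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], the probability that some set of a given chain has sample mass more than ε/2 away from its true mass is at most $2e^{-m\varepsilon^2/2}$. Take a union bound over the chains and apply Lemma 4. □

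Lemma 4 also shows that the sample frequency of P at tolerance α is at most $\hat f(P)$. The theorem therefore applies to existing miners. With α = 0, a pattern that an exact miner finds in a fraction φ of the sample matches at least a fraction φ − ε/2 of the population with tolerance η.

### 3.2 Bounding the Number of Pieces

**Corollary 1.** *Let L ≥ 2.*

1. *If $\mathcal C$ is hereditary and has γ-separators, then $m_{\mathcal C}(\alpha,\eta,\varepsilon)\le L^{O(1/\eta^\gamma)}/\varepsilon^2$.*
2. *If $\mathcal C$ is minor-closed and excludes a path, then $m_{\mathcal C}(\alpha,\eta,\varepsilon)\le 2^{o(1/\eta)}/\varepsilon^2$ as η → 0, for fixed L.*

*Proof.* (1) Repeatedly remove a separator from each component with more than r nodes. When a component has s nodes, charge $O(s^{-1/\gamma})$ to each of them. The sizes seen by one node exceed r and decrease geometrically, so its total charge is $O(r^{-1/\gamma})$. Thus $r=O(\xi^{-\gamma})$ suffices. The facts in Section 2.3 give $T\le L^{O(r)}$, and Theorem 1 applies.

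(2) The class has bounded treewidth, so r = O(1/ξ). Its connected members have depth-first search trees with at most h levels, for a constant h. Decorate each tree node with its label and with the labels, or absence, of its edges to its ancestors. This uses at most $A=L(L+1)^h$ symbols and determines the graph.

Let $F_i(x)$ be the generating function, by number of nodes, of rooted trees with at most i levels and A possible symbols per node. Then
$$F_1(x)=Ax,\qquad F_{i+1}(x)=Ax\exp\Big(\sum_{j\ge1}F_i(x^j)/j\Big).$$
For 0 < x < 1 we have $F_i(x^j)\le x^{j-1}F_i(x)$, so $F_h(x)$ is finite by induction. Hence $T\le x^{-r}F_h(x)$ for every such x, which means $T=2^{o(r)}$. □

## 4 Fat-Shattering Dimension of Subgraphs

The bound of Theorem 1 is linear in the number T of pieces, whereas the analogy with itemsets suggests log T. We show that a fixed positive power of T is necessary.

In our construction, the pieces of $P_B$ describe an encoding of B. Placing almost all of them in $G_i$ without overlaps amounts to giving a proof that $i\in B$.

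### 4.1 A Placement Problem with a Gap

We use the quasilinear PCP of proximity, or assignment tester, of Dinur, which builds on the work of Ben-Sasson and Sudan. Writing each of its constant-size constraints in conjunctive normal form gives the following statement.

**Theorem 2** ([Din07, BS08]). *For every τ > 0 there are constants $c_0>0$ and $w_0$ with the following property. For every Boolean circuit of size s with input x, there is a CNF formula Ψ(x,y) with $O(s\,\mathrm{polylog}\,s)$ clauses of width at most $w_0$ such that:*

- *if x is accepted, some y satisfies Ψ(x,y);*
- *if x differs from every accepted input in more than a τ fraction of positions, every y falsifies at least a $c_0$ fraction of the clauses.*

**Lemma 5.** *There are constants $c_1>0$ and w ≥ 2 such that for every d ≥ 2 there exist an integer M with $d\le M=O(d\,\mathrm{polylog}\,d)$, graphs $\Gamma_1,\dots,\Gamma_d$ whose nodes have names in [M], and nonempty sets $A_B\subseteq[M]$ for $B\subseteq[d]$, with these properties.*

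1. *Each component of $\Gamma_i$ is a single node or a path on three nodes. Each name is borne by between 1 and w nodes of $\Gamma_i$.*
2. *If $i\in B$, some independent set of $\Gamma_i$ contains a node of every name in $A_B$.*
3. *If $i\notin B$, every independent set of $\Gamma_i$ misses at least $c_1M$ names of $A_B$.*

*Proof.* Identify B with its indicator vector. Let $E:\{0,1\}^d\to\{0,1\}^N$ be a code with N = O(d), relative distance at least 3τ for a constant τ > 0, and an encoding circuit of size O(d) [Spi96]. By prepending the message, we may assume that E(B) begins with B.

A circuit of size O(d) accepts exactly the words E(B) with $i\in B$. Let $\Psi_i(x,y)$ be its formula from Theorem 2. Let $M_0$ be the maximum of N and the numbers of clauses of the $\Psi_i$. Repeat each formula until it has between $M_0$ and $2M_0$ clauses.

*Fixing the input.* For every $j\in[N]$, add $\lceil M_0/N\rceil$ copies of each of the unit clauses $x_j$ and $\neg x_j$. Call these the input clauses. A clause is *required by B* unless it is an input clause falsified by E(B).

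If $i\in B$, the required clauses are satisfiable. Suppose $i\notin B$. An assignment whose x differs from E(B) in more than τN positions falsifies at least $\tau M_0$ required input clauses. In any other assignment, x is at distance at least 2τN from every accepted word, so at least $c_0M_0$ of the other clauses are falsified. In both cases at least $g=\min(\tau,c_0)M_0$ required clauses fail.

*Reducing occurrences.* We apply two standard transformations [PY91]. The clauses they add are required by every B, and both preserve satisfiability of the required clauses.

First, replace a variable with u occurrences by u copies, one per occurrence. Put on the copies a bounded-degree multigraph in which every set U of at most u/2 copies has at least |U| outgoing edges. For each edge, add the two implications between its ends. Resetting a minority set U to the majority value repairs at least |U| implications and breaks at most |U| other clauses. So the lower bound g is preserved, and every variable now occurs at most Δ times, for a constant Δ.

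Second, replace each variable with u ≥ 2 occurrences by copies $v_1,\dots,v_u$, and add the implications $v_1\to v_2,\ \dots,\ v_u\to v_1$. An assignment that falsifies s required clauses is non-constant on at most s of these cycles. Making it constant on them breaks at most Δs further clauses. Hence s ≥ g/(Δ+1) when $i\notin B$. Every variable now occurs either once, or three times with both signs.

*The graphs.* Pad the formulas to a common number $M=O(M_0)$ of clauses, using unit clauses on fresh variables that are required by every B. Number the clauses so that each input clause has the same number in all d formulas. The set $A_B$ of numbers of required clauses then does not depend on i.

The nodes of $\Gamma_i$ are the literal occurrences of the i-th formula, each named by the number of its clause. Join two occurrences when they are complementary. Property 1 follows from the bounds on occurrences and width. A set of occurrences is independent exactly when some assignment makes all of them true, which gives properties 2 and 3. □

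### 4.2 Writing Names with Few Labels

Lemma 5 uses M names, but we have only L labels. We represent each name by a labelled *block* that is hard to cut.

A block Q has r nodes, partitioned into t paths called *lines*. Every line has ℓ+1 nodes, where ℓ ≥ 28 is a multiple of 7. The first nodes of the lines form the *left port*, and the last nodes form the *right port*. One line is distinguished, and its second node is the *anchor*. A block also has a colouring by $\mathbb Z_7$ and a *strength* σ. We use two kinds.

- **Grid blocks**, for γ ∈ {1,2,3}. Here Q is the grid on $\{0,\dots,\ell\}^\gamma$. The lines are parallel to the first axis, and the distinguished one contains the origin. Node x has colour $\sum_j jx_j \bmod 7$. We set σ = t/(4γ).

- **Expander blocks**, with ℓ = 28. For all large t, there are permutations $\psi_1,\psi_2$ of [t] whose 4-regular multigraph has at least λ|U| edges leaving every set U with |U| ≤ t/2. Here 0 < λ ≤ 1 is an absolute constant [Fri08]. The lines are $\{0,\dots,28\}\times\{u\}$ for $u\in[t]$. We join (2,u) to $(4,\psi_1(u))$ and (3,u) to $(5,\psi_2(u))$. Node (x,u) has colour x mod 7. We set σ = λt/5.

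In both cases σ ≤ r/100. Expander blocks have maximum degree three.

**Lemma 6.** *If |Z| < σ, then Q−Z has a component K(Z) that contains more than half of the lines entirely.*

*Proof.* In a grid block, put s = ℓ+1. Join each ordered pair of nodes by the path that corrects the coordinates in order. A node lies on at most $\gamma s^{\gamma+1}$ of these $s^{2\gamma}$ paths, so Z meets fewer than a quarter of them. Some component of Q−Z therefore has more than 3r/4 nodes, and it meets more than 3t/4 lines. Fewer than t/4 lines meet Z, and the claim follows.

In an expander block, let z < σ be the number of lines that meet Z. Remove the corresponding vertices from the 4-regular multigraph. The remaining components of size at most t/2 have total size at most 4z/λ. Since z + 4z/λ < t, some component has more than t/2 vertices. Its lines are intact and lie in one component of Q−Z. □

A *triple* consists of three copies of Q in a row, where the right port of each copy is identified, line by line, with the left port of the next. The colours agree on the shared ports because 7 divides ℓ. Each copy is an induced subgraph of the triple, and the two outer copies are disjoint and non-adjacent.

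The neighbours of any node of a triple have distinct colours, since their colours differ from its own by distinct members of {±1, ±2, ±3}. This gives the following property.

> (∗) A map from a connected coloured graph into a triple that preserves edges and colours is determined by the image of one node.

Let L ≥ 15 and $b=\lfloor(L-1)/7\rfloor$. Then b ≥ 2 and $L\le 7b+7\le b^5$. We label each node of a block by its colour together with a symbol in {0,…,b−1}. Port nodes always receive the symbol 0. All edges have the same label, and one further node label ⋆ is kept in reserve.

Given labelled blocks $Q_1,\dots,Q_M$, let $W(a_1,a_2,a_3)$ be the triple formed from $Q_{a_1},Q_{a_2},Q_{a_3}$.

**Lemma 7.** *If r ≥ 1000 and $M\le L^{r/200}$, the symbols can be chosen so that the following holds for all $a,a_1,a_2,a_3\in[M]$ and all Z with |Z| < σ. Every map from the subgraph K(Z) of $Q_a$ into $W(a_1,a_2,a_3)$ that preserves edges and labels is the natural inclusion into a copy j with $a_j=a$.*

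*Proof.* Choose the symbol $\beta_a(v)$ of each non-port node v of each $Q_a$ independently and uniformly. There are at most $\sum_{i\le r/100}\binom ri\le2^{0.081r}$ sets Z. By (∗), each K(Z) has at most 3r maps into a triple that preserve edges and colours.

Fix Z, such a map φ, and the four names. Suppose φ is not one of the permitted inclusions. By (∗), no node v is sent to its own position in a copy named a.

For φ to preserve labels, each non-port node v of K(Z) must therefore satisfy an equation between $\beta_a(v)$ and either a different variable or the constant 0. By Lemma 6 there are more than t(ℓ−1)/2 ≥ 2r/5 such nodes. View the equations as edges of a graph on the variables and the constant. At least 2r/5 of its vertices are not isolated, so a spanning forest has at least r/5 edges. The equations thus hold with probability at most $b^{-r/5}$.

Since $M^4\le b^{r/10}$, the total failure probability is at most
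$$M^4\cdot3r\cdot2^{0.081r}\cdot b^{-r/5}\le3r\cdot2^{-0.019r}<1.\qquad\square$$

### 4.3 Building the Transactions

Take the objects of Lemma 5 and the blocks of Lemma 7. Construct $G_i^\circ$ from $\Gamma_i$ by replacing each isolated node named a with $Q_a$, and each path named $a_1,a_2,a_3$ with $W(a_1,a_2,a_3)$. Let $P_B^\circ$ be the disjoint union of the blocks $Q_a$ with $a\in A_B$.

**Lemma 8.** *If $i\in B$, then $P_B^\circ$ is an induced subgraph of $G_i^\circ$. If $i\notin B$, then $\operatorname{del}(P_B^\circ,G_i^\circ)\ge c_1M\sigma$, even for non-induced containment.*

*Proof.* An independent set of $\Gamma_i$ corresponds to disjoint, mutually non-adjacent blocks. The first claim follows from property 2 of Lemma 5.

Now let $i\notin B$, and fix an embedding of $P_B^\circ-Z$ in $G_i^\circ$. Call $a\in A_B$ *light* if Z has fewer than σ nodes in $Q_a$. For light a, the large component of $Q_a-Z$ is mapped into a single component of $G_i^\circ$. If that component is a lone block, regard it as the first copy in a triple. By Lemma 7, the map is the natural inclusion into the block of some node $v_a$ of $\Gamma_i$ named a.

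Suppose $v_a$ and $v_{a'}$ are adjacent for two light names. Their blocks share a port. By Lemma 6, each of the two images contains more than half of that port, which contradicts injectivity. So the nodes $v_a$ form an independent set. By property 3, at least $c_1M$ names of $A_B$ are not light, and each contributes at least σ nodes to Z. □

It remains to make the patterns connected and to choose the parameters.

**Theorem 3.** *Fix 0 ≤ α < 1. There are positive constants $c,C,\eta_0,n_0$, depending only on α, such that the following holds for L ≥ 15, $0<\eta\le\eta_0$, ε ≤ 1/20 and $n\ge n_0$.*

1. *If $\mathcal C$ contains all graphs of maximum degree at most three, then*
$$m_{\mathcal C}(\alpha,\eta,\varepsilon;n)\ge \frac{n}{\varepsilon^2\log^Cn}.$$

2. *We have*
$$m_{\mathcal C}(\alpha,\eta,\varepsilon;n)\ge\frac1{\varepsilon^2}\min\left\{L^{c/\eta^\gamma},\ \frac{n}{\log^Cn}\right\}$$
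*in each of these cases:*
   - *α > 0, γ ∈ {1,2,3}, and $\mathcal C$ contains all finite induced subgraphs of the grid $\mathbb Z^\gamma$;*
   - *α = 0, γ = 1, and $\mathcal C$ contains all outerplanar graphs;*
   - *α = 0, γ = 2, and $\mathcal C$ contains all planar graphs.*

*Proof.* Use expander blocks for part 1 and grid blocks for part 2. Let d and r exceed sufficiently large constants depending on α, and let $r\ge200\log_LM$. We may then assume that $c_1M\sigma\ge2$ and r ≥ max(w, 1000), and that r ≥ 1/α if α > 0.

We obtain $P_B$ and $G_i$ from $P_B^\circ$ and $G_i^\circ$ by adding nodes labelled ⋆ and edges incident to them. No node of a block can be mapped to a ⋆-node. Hence, when $i\notin B$, at least $c_1M\sigma$ block nodes of $P_B$ must still be deleted.

*Positive tolerance.* Let $G_i=G_i^\circ$ and $p=\lfloor\alpha|P_B^\circ|/(1-\alpha)\rfloor$. Since r ≥ 1/α, we have $p\ge|A_B|$. Arrange the blocks of $P_B^\circ$ in a row. Join the end of each distinguished line to the start of the next through one ⋆-node. After the last block, append a path of ⋆-nodes, so that there are p of them in total.

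All the resulting graphs are induced subgraphs of $\mathbb Z^\gamma$ in the grid case, and have maximum degree three in the expander case. With $k=|P_B|$, we have αk − 1 ≤ p ≤ αk and k ≤ Mr/(1−α). Every ⋆-node must be deleted, because $G_i$ has none. So $\rho(P_B,G_i)=p/k\le\alpha$ for $i\in B$, while for $i\notin B$,
$$\rho(P_B,G_i)\ge\alpha+\frac{c_1M\sigma-1}{k}\ge\alpha+\frac{c_1(1-\alpha)\sigma}{2r}. \tag{3}$$

*Zero tolerance, grid blocks.* Add to each pattern and each transaction one ⋆-node adjacent to all its anchors. For γ = 1 the graphs are outerplanar. For γ = 2 they are planar, since the anchors lie on the outer face. Each anchor belongs to only one block, so the embedding for $i\in B$ extends to an induced embedding of $P_B$. Since $|P_B|\le2Mr$, inequality (3) holds in the form $\rho(P_B,G_i)\ge c_1\sigma/(2r)$ for $i\notin B$.

*Zero tolerance, expander blocks.* Add a path $s_1,\dots,s_M$ to each graph. In $G_i$, hang from $s_a$ a tree whose leaves, all at depth w, are the anchors of the at most w blocks named a. Choose it so that $s_a$ has one child and every other inner node has at most two. In $P_B$, join $s_a$ to the anchor of $Q_a$ by a path of length w, for each $a\in A_B$. Label all new nodes ⋆. The degrees are at most three, the embedding for $i\in B$ extends to an induced embedding, and $|P_B|\le 2Mr$. So the same bound holds.

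*Parameters.* In every case, $G_1,\dots,G_d$ have O(Mr) nodes and are (α,η)-shattered whenever
$$\eta<\frac{c_1(1-\alpha)\sigma}{2r}. \tag{4}$$
Given d, take the smallest admissible block. Consecutive block sizes differ by a bounded factor, so $r=O(1+\log_Ld)$. The transactions then have at most $d\log^{C'}d$ nodes, for a constant C′.

For expander blocks, σ/r is a constant, so (4) holds if $\eta_0$ is small. Take $d=\lfloor n/\log^{C'}n\rfloor$.

For grid blocks, $\sigma/r=1/(4\gamma r^{1/\gamma})$. So (4) holds if $\eta_0$ is small and $d\le L^{c'/\eta^\gamma}$ for a small constant c′. Take
$$d=\left\lfloor\min\{L^{c'/\eta^\gamma},\ n/\log^{C'}n\}\right\rfloor.$$

In both cases, d is large enough when $\eta_0$ is small and $n_0$ is large. Apply Lemma 1 and absorb its constant into c and C. □

## 5 Applications

We now combine the bounds. Section 5.1 decides when a size-independent sample exists, Section 5.2 determines its size, and Section 5.3 turns Theorem 1 into an algorithm.

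### 5.1 Classes with Size-Independent Samples

Call a class *addable* if it is closed under disjoint unions and under adding an edge between two different components. Forests, planar graphs, and all classes defined by forbidding 2-connected subgraphs or minors are addable.

**Theorem 4.** *Let $\mathcal C$ be hereditary and addable, and let L ≥ 1. The following are equivalent.*

1. *$\mathcal C$ is fragmentable.*
2. *$m_{\mathcal C}(\alpha,\eta,\varepsilon)$ is finite for all α ≥ 0 and η, ε > 0.*
3. *$m_{\mathcal C}(0,\eta,\varepsilon)$ is finite for all η, ε > 0.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3.

Suppose $\mathcal C$ is not fragmentable. Then there is a ξ > 0 such that, for every r, some member is not (ξ,r)-fragmentable. By passing to a component, we may take this member to be connected. We use a single label throughout.

Fix d, and list the subsets of [d] as $B_1,\dots,B_N$. Let $J_0$ be a single node. Choose connected $J_1,\dots,J_N\in\mathcal C$ so that $J_j$ is not $(\xi,|J_{j-1}|)$-fragmentable. Their sizes are increasing. Then, for j = N down to 1, let $U_j$ consist of so many disjoint copies of $J_j$ that
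$$|U_j|\ge\frac4\xi\Big(1+\sum_{l>j}|U_l|\Big).$$
Thus later graphs $U_j$ have larger components but far fewer nodes.

Fix a root in each $J_j$. Let $P_{B_j}$ be $U_j$ together with a hub adjacent to the root of every copy. Let $G_i$ be the disjoint union of the $U_j$ with $i\in B_j$, again with one hub adjacent to all roots. These graphs lie in $\mathcal C$, and $P_{B_j}$ is an induced subgraph of $G_i$ when $i\in B_j$.

Let $i\notin B_j$, and suppose $P_{B_j}-Z$ embeds in $G_i$. At most $\xi|U_j|/4$ nodes are mapped to the hub or to graphs $U_l$ with l > j. Remove them as well. What remains of $U_j$ is mapped into graphs $U_l$ with l < j, so its components have at most $|J_{j-1}|$ nodes. By the choice of $J_j$, more than $\xi|U_j|$ nodes have been removed in all. Hence
$$|Z|>\tfrac34\xi|U_j|\ge\tfrac12\xi|P_{B_j}|.$$
The transactions are therefore (0, ξ/2)-shattered. As d is arbitrary, Lemma 1 shows that 3 fails. □

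### 5.2 Minor-Closed Classes

**Theorem 5.** *Let $\mathcal C$ be minor-closed, and fix 0 < α < 1. Let L ≥ 15 and ε ≤ 1/20, let η > 0 be sufficiently small in terms of α, and write $m=m_{\mathcal C}(\alpha,\eta,\varepsilon)$. Exactly one of the following cases applies.*

1. *$\mathcal C$ excludes some path. Then $m\le2^{o(1/\eta)}/\varepsilon^2$ for fixed L.*
2. *$\mathcal C$ contains all paths and excludes some planar graph. Then $m=L^{\Theta(1/\eta)}/\varepsilon^2$.*
3. *$\mathcal C$ contains all planar graphs and excludes some graph. Then $m=L^{\Theta(1/\eta^2)}/\varepsilon^2$.*
4. *$\mathcal C$ contains all graphs. Then m is infinite.*

*The constants in Θ depend only on $\mathcal C$ and α. The same conclusions hold for α = 0, provided that in case 2 the class contains all outerplanar graphs.*

*Proof.* The upper bounds follow from Corollary 1 and the facts in Section 2.3.

In case 2, the class contains all disjoint unions of paths, which are the finite induced subgraphs of $\mathbb Z$. In case 3, it contains those of $\mathbb Z^2$. The lower bounds, including those for α = 0, follow from Theorem 3 by letting n tend to infinity. □

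The same argument applies to three-dimensional contact graphs, a natural model for proteins. Fix p ≥ 2, and consider the intersection graphs of closed balls in $\mathbb R^3$ in which no point lies in more than p balls. This hereditary class has 3-separators [MTTV97] and contains the finite induced subgraphs of $\mathbb Z^3$. For 0 < α < 1 and L, η, ε as in Theorem 5, its sample complexity is therefore $L^{\Theta(1/\eta^3)}/\varepsilon^2$.

We can also locate the slack at which inexact matching starts to help on n-node graphs. Fix L ≥ 15 and 0 ≤ α < 1. A pattern with positive frequency at tolerance α has at most n/(1−α) nodes. In a proper minor-closed class, or with maximum degree three, there are $n^{O(n)}$ patterns of that size. Hoeffding's inequality then shows that $O(n\log n/\varepsilon^2)$ samples suffice with no slack η at all.

By Theorem 3, this bound is optimal up to polylogarithmic factors in the following ranges, for a small constant c > 0:

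- η ≤ c/log n on outerplanar graphs;
- $\eta\le c/\sqrt{\log n}$ on planar graphs;
- η ≤ c on graphs of maximum degree three.

In the first two cases, Corollary 1 shows that $n^{o(1)}/\varepsilon^2$ samples suffice once η exceeds the stated scale by a factor tending to infinity.

### 5.3 Approximate Mining in Polynomial Time

A solution may contain exponentially many patterns, and exact containment is NP-hard on planar graphs. Profiles avoid both difficulties.

**Theorem 6.** *Fix a proper minor-closed class $\mathcal C$, a number L of labels, and 0 < η ≤ 1. Suppose patterns and transactions belong to $\mathcal C$, and transactions have at most n nodes. Given α, θ, ε and δ, an algorithm draws $O(\varepsilon^{-2}\log(2/\delta))$ transactions and, in polynomial time, outputs a table of O(1) integers with O(log n) bits each. With probability at least 1−δ, the table represents an (η,ε)-close solution. Membership of a pattern in this solution can be decided from the table in polynomial time.*

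*Proof.* If α + η ≥ 1, report all patterns. Otherwise use the notation of Section 3, with r given by the separator algorithm of [AST90]. A profile of any pattern can then be computed in polynomial time.

We construct a computable function satisfying (2), following Baker's technique [Bak94]. Let p = ⌈1/ξ⌉. The nodes of any $G\in\mathcal C$ can be partitioned, in deterministic polynomial time, into sets $V_1,\dots,V_p$ such that each $G-V_i$ has treewidth bounded in terms of $\mathcal C$ and p [DDO+04, DHK05]. Set
$$\widetilde{\operatorname{del}}(R,G)=\min_i\operatorname{del}(R,G-V_i).$$
The image of an optimal embedding in G meets some $V_i$ in at most ξ|R| nodes, so (2) holds.

Let G′ have bounded treewidth, and let x be a vector of T nonnegative integers. The statement that G′ contains the disjoint union of $x_j$ copies of each $H_j$ is expressed by a fixed monadic second-order formula, with T node sets of prescribed sizes $x_j|H_j|$. It can therefore be decided in polynomial time [ALS91].

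The graph R = R(q,k) also has bounded treewidth, and each of its induced subgraphs is such a disjoint union. To compute del(R,G′), try all of the polynomially many vectors x. Keep a largest union that is both an induced subgraph of R and contained in G′.

Since α + ξ < 1 − 3ξ and $\operatorname{del}(R(q,k),G)\ge(1-2\xi)k-n$, a transaction can be good for (q,k) only if k ≤ n/ξ. So the sample masses of all sets S(q,k) can be computed in polynomial time.

Accept (q,k) when this mass is at least θ − ε/2. For each q, the accepted values $k\ge k_0$ form an initial interval, because the sets are nested. Store the end of this interval and the accepted values below $k_0$. To test a pattern, compute its profile and look it up together with its size. Theorem 1 gives correctness. □

## 6 Conclusions

On addable hereditary classes, inexact matching frees the sample size from the graph size exactly when the graphs can be cut into small pieces. In the two middle cases of Theorem 5, the sample complexity is polynomially related to the number of possible pieces. For graphs of maximum degree three, a nearly linear sample remains necessary.

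These are worst-case results. The upper bounds are exponential in 1/η or $1/\eta^2$, and we do not claim that they improve on [Pel22] for current datasets. Theorem 3 shows that a substantially better guarantee must use more about the data than its graph class.

Two cases remain open. We have not determined the rate at α = 0 for bounded-treewidth classes that contain all paths but not all outerplanar graphs, such as forests. Our quantitative lower bounds also require 15 node labels, and we have not extended them to unlabelled graphs.
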